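# Diameter Bounds for Conjugacy Class Walks on Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a finite group generated by a conjugacy class, and let $\gamma$ be the diameter of the Cayley graph. We show that the continuous time random walk driven by this class is close to uniform in total variation after time $\gamma^2$, multiplied by a fixed power of $\log\log|G|$. Nothing is assumed about the volume growth, the structure, or the number of generators of $G$. The exponent $2$ cannot be lowered, and at least one factor $\log\log|G|$ is needed. The result follows from a comparison of any conjugation invariant walk with its projection on the abelianization. The proof applies an entropy inequality for random subgroups to twisted diagonals in $G\times G$. It uses the classification of finite simple groups.

**KEY WORDS:** Random walks on groups; conjugacy classes; diameter; entropy inequalities.

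## 1. INTRODUCTION

Let $G\ne1$ be a finite group generated by a conjugacy class $S$. Start at the identity and, at the times of a rate one Poisson process, multiply by a uniformly chosen element of $S$. Let $t_{\rm mix}$ be the first time at which the walk is within $1/4$ of uniform in total variation. Let $\gamma$ be the diameter of $G$ with respect to $S\cup S^{-1}$. How well does $\gamma$ determine $t_{\rm mix}$? Put

$$n=|G|,\qquad L=\log\log(16n).$$

**Theorem 1.1.** There is a universal constant $C$ such that, for every finite group $G\neq1$ and every generating conjugacy class,

$$\gamma/8\ \le\ t_{\rm mix}\ \le\ C\gamma^2L^{68}.$$

Diaconis and Saloff-Coste [4, Example 5d] proved a Poincaré inequality for these walks with a constant of order $\gamma^2$. By itself it gives $t_{\rm mix}\le C\gamma^2\log n$. Their Nash inequalities remove the factor $\log n$ when the graph has moderate growth. Theorem 1.1 removes it for every group, at the price of a power of $\log\log n$. We have not tried to reduce the exponent $68$. Examples in Section 7 show that the square is needed, that one factor $L$ is needed, and that the corresponding statement in $\ell_2$ is false.

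Here is the general setting. Let $\mu$ be a conjugation invariant probability on $G$ whose support generates $G$. Symmetry is not assumed. Define $t_{\rm mix}$ as before, for the walk with law $\mu_t=e^{-t}\sum_k t^k\mu^k/k!$. Let $t_{\rm ab}$ be the mixing time of its projection on $G/G'$.

A *length* is a class function $\ell:G\to[0,\infty)$ such that $\ell(1)=0$, $\ell(x^{-1})=\ell(x)$ and $\ell(xy)\le\ell(x)+\ell(y)$. Let $\tau$ and $\omega$ be the least numbers $\ge1$ such that

$$\max\ell\le\tau\,\mathbb E_\mu\ell\quad\text{for every length }\ell,\tag{1.1}$$

$$|Q'|\le|Q:Z(Q)|^{\omega}\quad\text{for every quotient }Q\text{ of }G.\tag{1.2}$$

For a single class, $\tau=\gamma$. If every element of $G'$ is a product of $w\ge1$ commutators, then $\omega\le2w$. Write $u_H$ for the uniform distribution on a subgroup $H$.

**Theorem 1.2.** For every such $G$ and $\mu$ there is an integer $T\le C\tau\omega L^{68}$ such that

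$$\|\mu^k-\mu^ku_{G'}\|_{\rm TV}\le2^{-\lfloor k/T\rfloor}\qquad\text{for all }k\ge0.$$

Moreover,

$$\max\{t_{\rm ab},\tau/8\}\ \le\ t_{\rm mix}\ \le\ C\,(t_{\rm ab}+\tau\omega L^{68}).$$

**Corollary 1.3.** Let $\mu$ be uniform on a generating set $S$ which is a union of $\sigma$ conjugacy classes, the smallest having $s_*$ elements. Let $\gamma$ be the diameter with respect to $S\cup S^{-1}$. Then

$$t_{\rm mix}\le C\,\frac{|S|}{s_*}\,\gamma^2\log(3\sigma)\,L^{68}.$$

Sharper results are known for particular families. For symmetric groups see Diaconis and Shahshahani [5], Müller and Schlage-Puchta [17], and Larsen and Shalev [14]. Larsen and Tiep [15] found the order of the mixing time for simple groups of Lie type. Huang [10] compared the walk with its abelianization for nilpotent groups. For arbitrary groups, curvature gives a bound of order $|S|\gamma^2$ (Münch and Salez [18]), but $|S|$ may be a power of $n$.

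The proof finds, in each nonabelian quotient of $G$, a nontrivial normal subgroup along whose cosets the walk quickly becomes uniform. The difficulty is a large center. Conjugation does not move central elements, and there may be far too many central characters for a union bound.

Section 2 proves the entropy inequality that we use instead. Section 3 turns it into three criteria for equidistribution along a normal subgroup. Section 4 treats nilpotent normal subgroups, and Section 5 treats semisimple ones. Section 6 bounds the size of the center. Section 7 proves the results above and gives the examples. The passage through normal subgroups lying just above the center is modeled on the work of Nikolov and Segal [19] on commutator width. The classification enters only in Sections 5 and 6.

We use the following notation. The letters $C,c$ denote positive universal constants which may change from line to line. We write $x^g=g^{-1}xg$ and $[x,g]=x^{-1}x^g$, and $x^G$ is the class of $x$. Convolution is written as a product. Shannon entropy is $\operatorname{Ent}$, and $D(p\|q)$ is relative entropy. If a group acts on the right on a set carrying a probability $p$, then $p\cdot u_H$ is the average of the translates of $p$ under $H$.

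## 2. AN ENTROPY INEQUALITY FOR RANDOM SUBGROUPS

Let $\Gamma$ be a finite group. Let $H$ be a random subgroup whose law is invariant under conjugation.

**Theorem 2.1.** For every real $\kappa$, the minimum over probabilities $p$ on $\Gamma$ of

$$\Psi(p)=\mathbb E\operatorname{Ent}(pu_H)-(1-\kappa)\operatorname{Ent}(p)$$

is attained at $u_N$ for some normal subgroup $N$. Consequently, if $\mathbb E\log|HN:N|\ge\kappa\log|\Gamma:N|$ for every normal $N$, then

$$\mathbb E\,D(pu_H\|u_\Gamma)\le(1-\kappa)D(p\|u_\Gamma)\qquad\text{for all }p.\tag{2.1}$$

Bristiel and Caputo [3] proved (2.1) for the permutations of a random subset of fixed size in $S_n$. For families of normal subgroups, see Bennett and Jeong [2]. As in [2, 6, 8], we combine two copies of an extremizer. A uniform element inserted between the copies allows $H$ to be nonnormal.

*Proof.* Set $\mathcal R(p)=\mathbb E\operatorname{Ent}(pu_H)$. Among the minimizers of $\Psi$ choose $p$ with the largest entropy. Take $X_1,X_2$ with law $p$, a uniform $g\in\Gamma$, and $H$, all independent. Given these, let $h_1,h_2$ be independent and uniform in $H$. Put

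$$Y=X_1gX_2^{-1},\qquad h=h_1h_2,\qquad g_0=h^{-1}g.$$

Each of $Y$ and $g_0$ is uniform and independent of $(X_1,X_2,H,h_1,h_2)$. Let $q_y$ be the law of $X_2^{-1}y^{-1}X_1$, which is the law of $g^{-1}$ given $Y=y$. Let $p_{Y,g}$ be the law of $X_1$ given $(Y,g)$. The chain rule gives

$$2\operatorname{Ent}(p)=\operatorname{Ent}(X_1,g\mid Y)=\mathbb E\operatorname{Ent}(q_Y)+\mathbb E\operatorname{Ent}(p_{Y,g}).\tag{2.2}$$

Now let $A=X_1h_1$ and $B=h_2g_0X_2^{-1}$, so that $AB=Y$. Given $(H,g_0)$, the variables $A,B$ are independent. Since $H^{g_0}$ has the law of $H$,

$$2\mathcal R(p)=\operatorname{Ent}(A,B\mid H,g_0)=\operatorname{Ent}(Y\mid H,g_0)+\operatorname{Ent}(A\mid Y,H,g_0).$$

Both $Y$ and $g_0$ are uniform given $H$. So the first term on the right equals $\operatorname{Ent}(g_0\mid H,Y)$. This is $\mathbb E\,\mathcal R(q_Y)$, because $g_0^{-1}=g^{-1}h$.

The second term is at least $\operatorname{Ent}(A\mid Y,H,g,h)$. Given $H$, the element $h_1$ is uniform in $H$ and independent of $(X_1,X_2,g,h)$. So this last entropy equals $\mathbb E\,\mathcal R(p_{Y,g})$. Together with (2.2), we obtain

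$$2\Psi(p)\ge\mathbb E\,\Psi(q_Y)+\mathbb E\,\Psi(p_{Y,g}).$$

Hence every $q_y$ is a minimizer, and $\operatorname{Ent}(q_y)\le\operatorname{Ent}(p)$. But $q_y$ is a mixture of left translates of $p$. By strict concavity these translates coincide. Thus $p$ is left invariant under $yx'x^{-1}y^{-1}$, for all $y\in\Gamma$ and all $x,x'$ in its support. These elements generate a normal subgroup $N$, and $p$ is uniform on one coset of $N$. Since $\Psi$ is invariant under left translation, $u_N$ is a minimizer.

Finally, $\Psi(u_N)=\mathbb E\log|HN:N|+\kappa\log|N|$. Under the stated hypothesis this gives $\Psi\ge\kappa\log|\Gamma|$ everywhere, which is (2.1). □

In applications only the size of $H$ will be known. An argument of Harder–Narasimhan type then gives a contraction along some normal subgroup.

**Lemma 2.2.** Suppose $\Gamma\ne1$ and $\mathbb E\log|H|\ge\kappa\log|\Gamma|$. There is a normal subgroup $N\ne1$, invariant under every automorphism preserving the law of $H$, with the following property. For every right action of $\Gamma$ on a finite set and every probability $p$ on that set,

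$$\mathbb E\,D(p\cdot u_{H\cap N}\,\|\,p\cdot u_N)\le(1-\kappa)\,D(p\,\|\,p\cdot u_N).\tag{2.3}$$

In particular, with $q=p\cdot u_N$,

$$\mathbb E\,D(p\cdot u_H\,\|\,q\cdot u_H)\le(1-\kappa)\,D(p\|q).\tag{2.4}$$

*Proof.* We may increase $\kappa$ to the maximum of $\mathbb E\log|H\cap W|/\log|W|$ over nontrivial normal subgroups $W$. For any subgroup $W$, set

$$\phi(W)=\mathbb E\log|H\cap W|-\kappa\log|W|=\mathbb E\log|H|-\Psi(u_W).$$

Then $\phi\le0$ on normal subgroups, and hence on all subgroups by Theorem 2.1. For normal $W_1,W_2$ we have

$$\phi(W_1W_2)+\phi(W_1\cap W_2)\ge\phi(W_1)+\phi(W_2).$$

So there is a unique largest normal $N$ with $\phi(N)=0$. It is nontrivial and has the required invariance.

For $W$ normal in $N$, the inequality $\phi(N)\ge\phi(W)$ reads $\mathbb E\log|(H\cap N)W:W|\ge\kappa\log|N:W|$. Thus (2.1) holds for the random subgroup $H\cap N$ of $N$.

Both sides of (2.3) decompose over the $N$-orbits. On an orbit $x\cdot N$, lift $p$ to $N$ by spreading its mass evenly over the fibers of $g\mapsto x\cdot g$. This reduces (2.3) to (2.1). Averaging over $H$ does not increase relative entropy, which gives (2.4). □

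## 3. FILLING NORMAL SUBGROUPS

In Sections 3–6, $G$ is any quotient of the group of Theorem 1.2, $\mu$ is the image of the step distribution, and $Z=Z(G)$. The numbers $n,L,\tau,\omega$ keep their original values. Inequalities (1.1) and (1.2) remain valid.

### 3.1. Chains and Cosets

For normal subgroups $A\le B$, set

$$e(A,B;k)=\|\mu^k(u_A-u_B)\|_1.$$

This quantity can be computed in $G/A$, and it is nonincreasing in $k$. It is submultiplicative in $k$, since $u_A-u_B$ is a central idempotent.

**Definition 3.1.** Let $t\ge1$. A normal subgroup $N$ is **filled in time $t$** if $e(1,N;\lfloor t\rfloor)\le1/2$. A subgroup is **$t$-good** if it contains a nontrivial normal subgroup of $G$ which is filled in time $t$. A **$t$-chain** from $A$ to $B$ is a series $A=N_0<\dots<N_r=B$ of normal subgroups, $r\ge0$, such that each $N_i/N_{i-1}$ is filled in time $t$ in $G/N_{i-1}$.

If there is a $t$-chain from $A$ to $B$, the triangle inequality gives

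$$e(A,B;m\lfloor t\rfloor)\le2^{-m}\log_2n\qquad\text{for }m\ge1.\tag{3.1}$$

**Lemma 3.2.** Let $M\ne1$ be normal. Suppose that for each $s\in G$ there is a subgroup $H_s\le M$ with $H_ss\subset s^G$. If $\mathbb E_\mu\log|H_s|\ge\kappa\log|M|$ with $\kappa>0$, then $M$ is $(CL/\kappa)$-good.

*Proof.* Let $s$ have law $\mu$, let $x\in G$ be independent and uniform, and put $H=(H_s)^x$. Then $\mu=\mathbb E[u_H\delta_{s^x}]$. Apply Lemma 2.2 to $\Gamma=M$, acting on $G$ by right multiplication. The resulting $N$ is normal in $G$. By joint convexity of relative entropy and (2.4),

$$D(p\mu\,\|\,p\mu u_N)=D(p\mu\,\|\,pu_N\mu)\le(1-\kappa)D(p\,\|\,pu_N).$$

Iterate from $p=\delta_1$. Pinsker's inequality gives $e(1,N;k)^2\le2(1-\kappa)^k\log n$. □

### 3.2. Twisted Diagonals

Let $K$ be normal in $G$ and put $M=[K,G]$. The group

$$\Gamma=\{(a,b)\in K\times K:\ a^{-1}b\in M\}$$

is normal in $G\times G$ and has order $|K||M|$. It acts on $G$ by $x\cdot(a,b)=a^{-1}xb$. It contains the subgroups

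$$\Delta_y=\{(a,yay^{-1}):a\in K\},\qquad y\in G,$$

and these satisfy

$$(\Delta_y)^{(g,h)}=\Delta_{h^{-1}yg}\qquad\text{for }g,h\in G.\tag{3.2}$$

Suppose that $N$ is normal in $\Gamma$ and normalized by all pairs $(g,g)$, $g\in G$. Consider the orbit $\widehat N=1\cdot N\subset M$. It is a subgroup, because $1\times\widehat N=\Delta_1N\cap(1\times K)$, and it is normal in $G$. For conjugation invariant probabilities $p,\nu$ on $G$,

$$p\cdot u_N=pu_{\widehat N},\qquad p\nu=\sum_y\nu(y)\,(p\cdot u_{\Delta_y})\,\delta_y.\tag{3.3}$$

These follow from $a^{-1}xb=x^a(a^{-1}b)$ and $\big(x\cdot(a,yay^{-1})\big)y=x^ay^a$. The second formula expresses a step of a walk as an average over a random subgroup, followed by a translation.

**Lemma 3.3.** Let $K\not\le Z$ be normal, and suppose that $K$ centralizes $M=[K,G]$. If $\log|M|\le\lambda\log|K:K\cap Z|$ with $\lambda\ge1$, then $M$ is $C\lambda\tau L$-good.

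*Proof.* The group $R=\{(z,z):z\in K\cap Z\}$ acts trivially on $G$. Take $y$ uniform in $G$. By (3.2), the law of $H=\Delta_y/R$ is invariant under $G\times G$. Also,

$$\frac{\log|H|}{\log|\Gamma/R|}\ge\frac1{1+\lambda}\ge\frac1{2\lambda}.$$

Lemma 2.2 gives a subgroup $N$ with $R<N\le\Gamma$ which is normal in $G\times G$. Inequality (2.3), with $p=\delta_1$, says that

$$\mathbb E_y\log|1\cdot(\Delta_y\cap N)|\ge\frac{\log|\widehat N|}{2\lambda}.\tag{3.4}$$

Let $K_1$ be the first projection of $N$. If $(a,b)\in N$ and $g\in G$, then $([a,g],1)=(a,b)^{-1}(a^g,b)\in N$. Thus $[K_1,G]\le\widehat N$. It follows that $\widehat N\ne1$, for otherwise $N\le R$.

Since $K$ centralizes $M$, the map $a\mapsto a^{-1}yay^{-1}$ is a homomorphism from $K_1$ to $\widehat N$. Its image $H_y$ contains $1\cdot(\Delta_y\cap N)$ and satisfies $H_yy\subset y^G$. The function

$$\log|H_y|=\log|K_1:C_{K_1}(y)|$$

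is a length. By (3.4) and (1.1), its mean under $\mu$ is at least $\log|\widehat N|/(2\lambda\tau)$. Apply Lemma 3.2 to $\widehat N$. □

The next lemma lifts equidistribution from a quotient.

**Lemma 3.4.** Let $K$ be normal, $M=[K,G]$, and $K_0=C_K(M)$. Suppose that $K_0\ne K$ and $\log|M|\le\lambda\log|K:K_0|$ with $\lambda\ge1$. Suppose also that there is a $t$-chain from $A$ to $B$, where $A\le C_G(K)$ and $M\le B$. Then $M$ is $C\lambda L^2t$-good.

*Proof.* We may assume $\lambda\le\log_2n$. Choose an integer $m\le C\lambda L$ such that $2(1-1/(2\lambda))^m\log n\le1/16$. By (3.1), there is $k\le CLt$ with $e(A,B;k)\le1/(8m)$.

Rescale $\mu^k$ on each coset of $A$ so that the coset has the mass given to it by $\mu^ku_B$. On cosets where $\mu^k$ vanishes, spread this mass evenly. The resulting probability $\nu$ is conjugation invariant, its image in $G/A$ is invariant under translation by $B$, and

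$$\|\nu-\mu^k\|_1\le1/(8m).\tag{3.5}$$

Let $y$ have law $\nu$. The group $\Delta_y$ depends only on $yA$. For $(a,b)\in\Gamma$ we have $b^{-1}ya=(b^{-1}a)y^a$ with $b^{-1}a\in B$. Hence, by (3.2), the law of $\Delta_y$ is invariant under $\Gamma$. It is also invariant under all pairs $(g,g)$.

The subgroup $R=\{(a,a):a\in K_0\}$ is normalized by these pairs. It is normal in $\Gamma$, because $K_0$ centralizes $M$. Put $H=\Delta_yR/R$. Then $|H|\ge|K:K_0|$ and $|\Gamma/R|=|K:K_0||M|$. So Lemma 2.2 applies to $\Gamma/R$ with $\kappa=1/(2\lambda)$. Write $N/R$ for the subgroup it provides.

We have $\widehat N\ne1$. Otherwise $N$ would consist of pairs $(a,a)$, and conjugation by $1\times M$ would force $a\in K_0$. This contradicts $N>R$.

Let $\Gamma/R$ act on the set of $R$-orbits in $G$. Probabilities on this set correspond to $R$-invariant probabilities on $G$, with the same relative entropies. Let $p$ be conjugation invariant and put $q=p\cdot u_N=pu_{\widehat N}$. Both are conjugation invariant, hence $R$-invariant. Joint convexity, (3.3) and (2.4) give

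$$D(p\nu\,\|\,q\nu)\le\mathbb E\,D(p\cdot u_{\Delta_y}\,\|\,q\cdot u_{\Delta_y})\le(1-\kappa)D(p\|q).$$

Iterating from $\delta_1$, we get $\|\nu^m-\nu^mu_{\widehat N}\|_1\le1/4$. By (3.5), $\|\nu^m-\mu^{km}\|_1\le1/8$. Therefore $e(1,\widehat N;km)\le1/2$. □

## 4. NILPOTENT NORMAL SUBGROUPS

### 4.1. Bounded Class

**Proposition 4.1.** There is a universal constant $C_0\ge1$ with the following property. Let $K\not\le Z$ be a normal subgroup which is nilpotent of class at most $j$. Suppose that

$$\log|[K,G]|\le\lambda\log|K:K\cap Z|,\qquad\lambda\ge1.$$

Then $K$ is $\lambda T_j$-good, where $T_j=C_0^j\,\tau L^{2j-1}$.

*Proof.* We use induction on $j$, for all quotients at once. The case $j=1$ follows from Lemma 3.3.

Let $j\ge2$, and put $A=Z(K)$ and $h=\log|K:K\cap Z|$. Starting from $A$, extend a $2T_{j-1}$-chain inside $K$ as far as possible. Call its endpoint $B$, and define $K_1$ by

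$$K_1/B=(K/B)\cap Z(G/B).$$

The group $K/B$ has class at most $j-1$ and is not $2T_{j-1}$-good in $G/B$. By induction, either $K_1=K$ or

$$2\log|K:K_1|<\log|[K/B,G/B]|\le\log|K:B|\le h.$$

In both cases $\log|K_1:K\cap Z|\ge h/2$. Also $[K_1,G]\le B$.

Let $K_0=C_{K_1}([K_1,G])$, which contains $K\cap Z$. If $\log|K_0:K\cap Z|\ge h/4$, apply Lemma 3.3 to $K_0$ with parameter $4\lambda$. Otherwise $\log|K_1:K_0|\ge h/4$. Then Lemma 3.4 applies to $K_1$, with parameter $4\lambda$ and the chain from $A$ to $B$. In either case $K$ is $C\lambda L^2T_{j-1}$-good, with $C$ independent of $j$ and $C_0$. □

### 4.2. A Large Characteristic Subgroup

The loss in Proposition 4.1 is exponential in the class. The next result lets us keep the class bounded. Its first step is an argument of Thompson [22], used by Sabatini [21] to find large subgroups of class two. We need a characteristic subgroup. To get one we use a unique optimal filtration, an idea borrowed from Kempf [11].

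**Proposition 4.2.** A finite nilpotent group $P\ne1$ of derived length $l$ has a characteristic subgroup of class at most $32$ and order at least $|P|^{1/(9l)}$.

*Proof.* We proceed in three stages.

**Claim 1.** For each normal subgroup $U$ of $P$, there is a normal subgroup $V$ of class at most two with $|V|\ge|U:U'|$.

Take $V$ minimal among normal subgroups with $|V:V'|\ge|U:U'|$. Suppose $[V',V]\ne1$. Choose $R$ normal in $P$ and of prime index in $[V',V]$. Commutation gives a nontrivial bimultiplicative map $V\times V'\to[V',V]/R$. Its kernels $V_1\le V$ and $V_2\le V'$ are normal in $P$, and $|V:V_1|=|V':V_2|>1$. The three subgroups lemma gives $V_1'\le V_2$. Hence $|V_1:V_1'|\ge|V_1|/|V_2|=|V:V'|$, contrary to minimality.

By a *filtration* we mean a decreasing, left continuous family of subgroups $(P_t)_{t\in\mathbb R}$ such that

$$P_0=P,\qquad P_t=1\ \text{ for }t>1,\qquad[P_s,P_t]\le P_{s+t}.$$

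Its terms are normal. It is determined by the numbers $\max\{t:x\in P_t\}\in[0,1]$, $x\ne1$. In these coordinates the filtrations form a compact set, on which

$$\Phi=\int_0^1(1-t)\log|P_t|\,dt$$

is continuous. Let $\Phi_*$ be the maximum.

**Claim 2.** The maximizing filtration is unique.

Let $(P_t)$ and $(Q_t)$ be maximizers. Write $P_{a+}=\bigcup_{t>a}P_t$, and similarly for $Q$. Set

$$m(a,b)=\log\big|(P_a\cap Q_b)P_{a+}:(P_a\cap Q_{b+})P_{a+}\big|.$$

This vanishes outside a finite subset of $[0,1]^2$. Telescoping first in $b$ and then in $a$ gives

$$\sum_{a\ge s,\ b\ge t}m(a,b)=\log|P_s\cap Q_t|.\tag{4.1}$$

With $\varphi(t)=t-t^2/2$, it follows that $\Phi_*=\sum m(a,b)\varphi(a)=\sum m(a,b)\varphi(b)$.

The groups $W_t=\prod_{a+b\ge2t}(P_a\cap Q_b)$ form a filtration. Indeed, only jump points $a,b$ are needed in the product, and

$$[P_a\cap Q_b,\,P_{a'}\cap Q_{b'}]\le P_{a+a'}\cap Q_{b+b'}.$$

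The image of $W_t\cap P_a$ in $P_a/P_{a+}$ contains that of $P_a\cap Q_{2t-a}$. Hence $\log|W_t|\ge\sum_{a+b\ge2t}m(a,b)$, and so

$$\Phi_*\ge\sum m(a,b)\,\varphi\Big(\frac{a+b}2\Big).$$

Since $\varphi$ is strictly concave, $m$ is supported on the diagonal. Now (4.1) gives $P_t=Q_t$.

The terms of the maximizing filtration $(P_t)$ are therefore characteristic. The group $P_{1/32}$ has class at most $32$.

**Claim 3.** $\log|P_{1/32}|\ge\log|P|/(9l)$.

For $V$ as in Claim 1, consider the filtration equal to $V$ on $(0,1/2]$ and to $V'$ on $(1/2,1]$. It has $\Phi\ge\frac38\log|V|$. Thus $\log|U:U'|\le3\Phi_*$ for every normal $U$. In particular, $\log|P|\le3l\Phi_*$.

For $t>2^{-i}$, the group $P_t$ has derived length at most $i$, so $\log|P_t|\le3i\Phi_*$. Therefore

$$\Phi_*\le\log|P_{1/32}|+3\Phi_*\sum_{i\ge6}i2^{-i}=\log|P_{1/32}|+\tfrac{21}{32}\Phi_*.$$

This gives $\log|P_{1/32}|\ge\Phi_*/3$, and the claim follows. □

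## 5. SEMISIMPLE NORMAL SUBGROUPS

We use the following facts about a nonabelian finite simple group $\Sigma$.

**(a)** The Schur multiplier of $\Sigma$ has order at most $C\log|\Sigma|$; see [12, Ch. 5].

**(b)** There is an abelian subgroup $A\le\Sigma$ with $\log|A|\ge c\log|\Sigma|/\log\log|\Sigma|$. In alternating groups, use disjoint $3$-cycles. In bounded Lie rank, use the center of a root subgroup. In classical groups, use the center of the unipotent radical of the stabilizer of a (totally singular) subspace of about half the dimension.

**(c)** If $\Sigma$ is of Lie type and $d$ is the least degree of a nontrivial irreducible character, then $\Sigma$ has at most $d^{C_1}$ conjugacy classes. Indeed, in rank $r$ over $\mathbb F_q$ there are at most $(6q)^r$ classes [16], while $d\ge q^{cr}$ [13].

**(d)** If $\Sigma$ is of Lie type, then for every irreducible character $\psi$ and every $x\in\Sigma$,

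$$|\psi(x)|\le\psi(1)^{1-c_1\log|x^\Sigma|/\log|\Sigma|}.$$

This is Theorem A of Larsen and Tiep [15].

Here $C_1$ and $0<c_1\le1$ are universal. After changing them, (c) and (d) also hold for any fixed finite list of further simple groups.

**Lemma 5.1.** A nonabelian minimal normal subgroup $M=\Sigma^r$ of $G$ is filled in time $C\tau L^2$.

*Proof.* By minimality it suffices to show that $M$ is $C\tau L^2$-good. In the first two cases we use Lemma 3.2 and the following observation. Suppose that $A\le M$ is abelian, and that $A$ and $sAs^{-1}$ commute and meet trivially. Then

$$H_s=\{a^{-1}sas^{-1}:a\in A\}$$

is a subgroup of order $|A|$, and $H_ss\subset s^G$.

*Case 1: $r>1$.* Let $\ell(s)$ be the number of simple factors moved by $s$. This is a length. The action on the factors is transitive, so some element moves them all, and $\mathbb E_\mu\ell\ge r/\tau$.

Choose a set of at least $\ell(s)/3$ factors which is disjoint from its image under $s$. Let $A$ be the product over these factors of the subgroups in (b). Lemma 3.2 applies with $\kappa=c/(\tau L)$.

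*Case 2: $M=A_m$ with $m\ge10$.* Now $G$ acts through $S_m$. Let $\ell(s)$ be the number of points moved by $s$, so that $\mathbb E_\mu\ell\ge m/\tau$.

If $\ell(s)\ge9$, choose at least $\ell(s)/3$ points forming a set disjoint from its image. Let $A$ be generated by as many disjoint $3$-cycles on this set as possible.

If $2\le\ell(s)\le8$, there is $a\in A_m$ for which $a^{-1}sas^{-1}$ is an involution, and we let $H_s$ be generated by this involution. For $\ell(s)\le3$, choose $a$ in the Klein four group on four points containing the support. For $\ell(s)\ge4$, choose moved points $i,j$ with $j\ne i,s(i),s^{-1}(i)$, and multiply $(i\,j)$ by a transposition of two fixed points.

For $\ell(s)=0$ take $H_s=1$. In all cases $\log|H_s|\ge c\ell(s)$. Since $\log m\le CL$, Lemma 3.2 again applies with $\kappa=c/(\tau L)$.

*Case 3: $M=\Sigma$ is any other simple group.* Facts (c) and (d) are available. Put $b(s)=|\Sigma:C_\Sigma(s)|$, and consider the length $\ell(s)=\log b(s)/\log|\Sigma|\in[0,1]$. Proper subgroups of $\Sigma$ have index greater than $d$. So (c) gives $|\Sigma|\le(\max b)^{C_1+1}$, and $\mathbb E_\mu\ell\ge c/\tau$.

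Let $\rho$ be a nontrivial irreducible unitary representation of $\Sigma$, with character $\psi$. For $x$ uniform in $\Sigma$, set $\Theta_s=\mathbb E\,\rho(x^{-1}sxs^{-1})$. Then $\rho(z)\Theta_s=\Theta_s\rho(szs^{-1})$ for $z\in\Sigma$. By Schur's lemma $\Theta_s\Theta_s^*$ is scalar, and taking traces gives

$$\|\Theta_s\|^2=\mathbb E\,\psi(x^{-1}sxs^{-1})/\psi(1).$$

Suppose $b=b(s)>1$, so that $b\ge5$. Put $\epsilon=1/(2C_1+2)$. At most $b^{1/2}$ elements lie in classes of size at most $b^\epsilon$. Indeed, either only the identity does, or $d<b^\epsilon$ and (c) applies.

The element $x^{-1}sxs^{-1}$ is uniform on a set of size $b$. Let $\theta$ be the probability that it lies in such a class, and put $\xi=\psi(1)^{-c_1\epsilon\ell(s)}$. Since $\psi(1)^2\le|\Sigma|$, we have $\theta\le b^{-1/2}\le\min\{1/2,\xi\}$. By (d),

$$\|\Theta_s\|^2\le\theta+(1-\theta)\xi\le\min\Big\{2\xi,\frac{1+\xi}2\Big\}\le\xi^{1/4}=\psi(1)^{-c\ell(s)}.\tag{5.1}$$

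The resulting bound also holds when $b(s)=1$.

Let $s_1,\dots,s_k$ have law $\mu$ and let $x_1,\dots,x_k$ be uniform in $\Sigma$, all independent. Then $s_1^{x_1}\cdots s_k^{x_k}$ has law $\mu^k$. Given the $s_i$, it equals $y_1\cdots y_k\,s_1\cdots s_k$, where the $y_i\in\Sigma$ are independent. The Fourier transform of $y_i$ is $\Theta_{s_i'}$ for a conjugate $s_i'$ of $s_i$. By Plancherel's formula and (5.1), the squared $\ell_1$ distance from the law of $y_1\cdots y_k$ to $u_\Sigma$ is at most

$$\sum_{\psi\ne1}\psi(1)^{2-c\sum_i\ell(s_i)}.$$

By (c), this is at most $1/16$ once $\sum_i\ell(s_i)$ exceeds a universal constant. By Chebyshev's inequality, that event has probability at least $7/8$ for some $k\le C\tau$. Hence $e(1,M;k)\le1/2$. □

Recall that a *component* is a subnormal quasisimple subgroup.

**Proposition 5.2.** If $G$ has a component, then $G$ is $C\tau L^4$-good.

*Proof.* Let $K$ be the product of the conjugates of a component. Then $[K,G]=K$, and $K/Z(K)\cong\Sigma^r$ is minimal normal in $G/Z(K)$. By (a), $\log|K|\le C\log|K:Z(K)|$. Lemma 5.1 gives a $C\tau L^2$-chain from $Z(K)$ to $K$. Apply Lemma 3.4. □

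## 6. THE SIZE OF THE CENTER

To use Proposition 4.1 we must compare $Z\cap G'$ with $F/Z$, where $F$ is the Fitting subgroup. Inequality (1.2) compares it only with $G/Z$, which can be much larger. Two more published results close this gap.

**(e)** In a primitive permutation group of degree $m$, the product of the orders of the abelian composition factors is at most $m^4$, and the composition length is at most $3\log_2m$. For the first statement see Pyber [20, Theorem 2.10] and its proof in [9]. For the second see [7, Theorem 1.3].

**(f)** If $V$ is a faithful irreducible $\mathbb F_pJ$-module for a finite group $J$, then $|H^1(J,V)|<|V|$ (Aschbacher and Guralnick [1]).

Let $U$ be a perfect group. For a nontrivial irreducible $U$-module $V$ over a prime field of positive characteristic, put $q_V=|\operatorname{End}_U(V)|$. Let $m_V$ be the number of factors isomorphic to $V$ in a chief series of $U$. Call $V$ *frequent* if $q_V^{m_V}>|V|$. Set

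$$\alpha(U)=\sum_Vm_V\log|V|,$$

and let $\beta(U)$ be the number of nonabelian composition factors of $U$.

**Lemma 6.1.** Let $U$ be perfect, of order at most $n$, with no frequent module. Then the logarithms of the orders of its central chief factors sum to at most $3\alpha(U)+CL\beta(U)$.

*Proof.* The hypotheses pass to quotients, so we use induction. Suppose $U\ne1$ and let $N_1/Z(U)$ be minimal normal in $U/Z(U)$. This factor is noncentral by Grün's lemma. Put $N=[N_1,U]$ and $Y=N\cap Z(U)$. Then $NZ(U)=N_1$, so $N=[N,U]$ and $N/Y\cong N_1/Z(U)$. It suffices to bound $\log|Y|$ by the contribution of $N/Y$ to the asserted bound.

If $N/Y\cong\Sigma^r$ is nonabelian, then $N=N'Y$, and $N=[N',U]$ is perfect. Fact (a) gives $\log|Y|\le CLr$.

Otherwise $V=N/Y$ is an irreducible $\mathbb F_pU$-module, and $N'\le Y$ is an elementary abelian $p$-group. Each nonzero linear functional on $N'$ defines a nonzero invariant alternating form on $V$. By irreducibility this form is nondegenerate. Hence $[x,N]=N'$ for $x\in N\setminus Y$, and $|N'|\le|V|$.

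The module $W=N/N'$ equals $[W,U]$, and each map $w\mapsto[w,u]$ factors through $V$. So $W$ is an $\mathbb F_pU$-module with no nonzero invariant functional. The exact sequence $0\to Y/N'\to W\to V\to0$ therefore embeds the dual of $Y/N'$ in $H^1(U,V^*)$. With $I=C_U(V^*)$, inflation and restriction, followed by (f), give

$$|H^1(U,V^*)|\le|H^1(U/I,V^*)|\,|\operatorname{Hom}_U(I,V^*)|\le|V|\,q_{V^*}^{m_{V^*}}\le|V|^2.$$

Thus $|Y|\le|V|^3$. □

**Proposition 6.2.** Let $G$ be nonabelian with no component, and put $f=\log|F:Z|$. Then $f>0$ and

$$\log|[F,G]|\le C\omega Lf.$$

*Proof.* In a group with no component, $C_G(F)\le F$. Hence $F\ne Z$.

Choose a $G$-chief series from $Z$ to $F$, and let $I\ge F$ be the intersection of the centralizers of its factors $V$. The group $I$ stabilizes a normal series of $F$, so $I/C_I(F)$ is nilpotent. Also $C_I(F)\le F$ lies in the hypercenter of $I$. Thus $I$ is nilpotent, and $I=F$.

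It follows that $G/F$ has a series whose factors are isomorphic to normal subgroups of the groups $G/C_G(V)$, one for each $V$. Each group $V\rtimes G/C_G(V)$ is primitive of degree $|V|$. Let $a$ be the logarithm of the product of the orders of the abelian composition factors of $G/Z$. Let $b$ be the number of nonabelian ones. By (e),

$$a+b\le Cf.\tag{6.1}$$

We next find a perfect normal subgroup $U$ with no frequent module such that

$$\log|G:UZ|\le2a.\tag{6.2}$$

Start with the last term $U_0$ of the derived series of $G$. If $U_i$ has frequent modules, let $R_i<U_i$ be the intersection of their kernels. Let $U_{i+1}$ be the last term of the derived series of $R_i$. Both groups are normal in $G$.

If $V$ is frequent and $|V|=q_V^j$, then $|U_i:C_{U_i}(V)|\le|V|^j\le|V|^{m_V}$. Moreover $U_{i+1}$ centralizes every chief factor of $U_i$ isomorphic to $V$. Refining a chief series of $U_i$ through $U_{i+1}$, we get

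$$\log|U_i:R_i|\le\sum_{V\text{ frequent}}m_V\log|V|\le\alpha(U_i)-\alpha(U_{i+1}).$$

The process stops at a group $U$, possibly trivial. The sections $U_iZ/R_iZ$ contribute at most $\alpha(U_0)\le a$ to $\log|G:UZ|$. The remaining sections, $G/U_0Z$ and $R_iZ/U_{i+1}Z$, are solvable and contribute at most $a$. This proves (6.2).

By Lemma 6.1, $\log|Z\cap U|\le3a+CLb$. By (6.2), and (1.2) for $Q=G/U$, we have $\log|G'U/U|\le2a\omega$. Since $[F,G]\le F\cap G'$,

$$\log|[F,G]|\le f+\log|Z\cap G'|\le f+3a+CLb+2a\omega.$$

Now use (6.1). □

## 7. RATES OF CONVERGENCE AND EXAMPLES

### 7.1. Proofs of the Main Results

*Proof of Theorem 1.2.* We first show that every nonabelian quotient is $t_0$-good, where $t_0=C\tau\omega L^{67}$. If the quotient has a component, this follows from Proposition 5.2.

Otherwise use the notation of Section 6. The nilpotent group $F/Z$ has class at most $\log_2n$, hence derived length at most $CL$. Proposition 4.2 gives a characteristic subgroup $K/Z$ of $F/Z$, of class at most $32$, with $\log|K:Z|\ge cf/L$. Then $K$ is normal and has class at most $33$. By Proposition 6.2,

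$$\log|[K,G]|\le C\omega L^2\log|K:Z|.$$

Proposition 4.1, with $j=33$ and $\lambda=C\omega L^2$, proves the assertion.

Return to the original group. By what was just shown, a $t_0$-chain starting from $1$ can be extended until it reaches a subgroup $B\ge G'$. By (3.1), $e(1,B;T)\le1/4$ for an integer $T\le CLt_0$. Since

$$\delta_1-u_{G'}=(\delta_1-u_B)(\delta_1-u_{G'}),$$

we have $e(1,G';T)\le1/2$. Submultiplicativity gives the first statement of the theorem.

Averaging over the Poisson number of jumps gives $\|\mu_t-\mu_tu_{G'}\|_{\rm TV}\le1/8$ for $t\ge CT$. Also $\|\mu_tu_{G'}-u_G\|_{\rm TV}\le1/8$ for $t\ge2t_{\rm ab}$, by submultiplicativity of the $\ell_1$ distance. This proves the upper bound on $t_{\rm mix}$.

Projection gives $t_{\rm ab}\le t_{\rm mix}$. Finally, let $\ell$ be a length with maximum $\ell(g)$. For each $x$, one of $x$ and $xg$ has length at least $\ell(g)/2$. So the set $\{\ell\ge\ell(g)/2\}$ has uniform measure at least $1/2$. At time $t_{\rm mix}$ it has probability at least $1/4$. Since $\mathbb E_{\mu_t}\ell\le t\,\mathbb E_\mu\ell$, we obtain $\ell(g)\le8t_{\rm mix}\mathbb E_\mu\ell$. Thus $\tau\le8t_{\rm mix}$. □

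*Proof of Corollary 1.3 and Theorem 1.1.* Put $\eta=s_*/|S|$. Every length satisfies

$$\max\ell\le\gamma\max_S\ell\le(\gamma/\eta)\,\mathbb E_\mu\ell,$$

so $\tau\le\gamma/\eta$.

In a nonabelian quotient $Q$, each class has at most $|Q:Z(Q)|$ elements, and this index is at least $4$. Counting words gives $|Q|\le(3\sigma|Q:Z(Q)|)^\gamma$. Hence $\omega\le2\gamma\log(3\sigma)$.

The number of jumps in a given class up to time $t$ is Poisson with mean at least $\eta t$. Adding one to this variable changes its law by at most $1/(2\sqrt{\eta t})$ in total variation. So any translation changes the law of the projected walk on $G/G'$ by at most $\gamma/(2\sqrt{\eta t})$. Averaging over translations gives $t_{\rm ab}\le4\gamma^2/\eta$.

The corollary now follows from Theorem 1.2. For a single class, $\sigma=\eta=1$, and word length shows that $\tau=\gamma$. This proves Theorem 1.1. □

### 7.2. Examples

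**Example 7a. The square is needed.** Take $G=\mathbb Z_m$ and $S=\{1\}$. The walk is a Poisson process modulo $m$, and $t_{\rm mix}$ has order $m^2\asymp\gamma^2$. Thus no smaller power of $\gamma$ works in Theorem 1.1, whatever the power of $L$.

**Example 7b. One factor $L$ is needed.** Take $G=A_5^r$, and let $S$ be the set of $r$-tuples of $3$-cycles. Some fixed power of the class of $3$-cycles is all of $A_5$, so $\gamma$ is bounded.

Let $\chi$ be the character of degree $4$, which equals $1$ on $3$-cycles. After $k$ jumps, $r^{-1}\sum_i\chi(x_i)$ has mean $4^{1-k}$ and variance at most $16/r$. Under $u_G$ it has mean $0$ and variance $1/r$. Hence, for large $r$, $t_{\rm mix}\ge c\log r\ge c'L$.

**Example 7c. There is no $\ell_2$ analog.** Let $H=A_5^r$ and $G=H\wr A_5$, and let $S$ be the class of a $3$-cycle in the top group. The element $(h,h^{-1},1,1,1)$ has word length at most two, as do its analogs for other pairs of coordinates. A commutator of two such elements gives $([h,h'],1,1,1,1)$. Every element of $H$ is a commutator, so $\gamma$ is bounded. Theorem 1.1 gives $t_{\rm mix}\le CL^{68}$.

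On the other hand, with probability $(2/5)^k$ the first $k$ steps lie in the subgroup $H\wr A_4$ acting on the first four coordinates. This subgroup has index $5|H|$. Therefore

$$\|\mu^k/u_G\|_{\ell_2(u_G)}^2\ge5|H|(2/5)^{2k}.$$

Even in discrete time, convergence in $\ell_2$ takes at least order $\log n$ steps. So Theorem 1.1 cannot be obtained by bounding total variation by the $\ell_2$ distance of the walk, as is done in [4].

**Remark 7.1.** For perfect groups of bounded commutator width, Theorem 1.2 gives $\gamma/8\le t_{\rm mix}\le C\gamma L^{68}$ for every generating class, with $C$ depending on the width. We do not know whether a bound linear in $\gamma$, up to a power of $L$, holds for all perfect groups.
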